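# A PHASE TRANSITION FOR REDISTRIBUTION-OF-MASS IN CENSORED QUANTILE REGRESSION WITH MANY GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Redistribution-of-mass estimators move part of each censored observation to an artificial response $Y^{+\infty}$, whose value is meant to be irrelevant once it is large enough. We ask whether such a value exists when the ratio $p/n$ of covariates to subjects tends to a constant. We consider a fixed number of informative covariates, independent Gaussian noise covariates, and consistently estimated, nondegenerate weights. The answer then changes at an explicit threshold $\kappa^*<1$. Below it, the fit eventually stops depending on $Y^{+\infty}$. Above it, a positive fraction of the fitted quantiles reach $Y^{+\infty}$, whatever value is chosen. We obtain the corresponding threshold for the lasso and describe the consequences for adaptive-lasso selection. If the informative covariates are bounded, the censoring rate $c$ is small, and the censored weights stay away from their maximum on average, then $1-\kappa^*$ has order $c\log(1/c)$. Thus redistributing a case costs more dimensions than deleting it. We also give bounds for arbitrary data-dependent weights, and a criterion for convergent weights built from in-sample sliced inverse regression.

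*Key words and phrases:* Adaptive lasso, censored quantile regression, Gordon's inequality, phase transition, redistribution-of-mass, sliced inverse regression.

## 1. Introduction

Redistribution-of-mass turns censored quantile regression into a linear program (Efron, 1967; Portnoy, 2003; Wang and Wang, 2009). Each censored case is split between its observed time and an artificial response $Y^{+\infty}$. Raising a response that already lies above a regression quantile does not change the fit, so any sufficiently large $Y^{+\infty}$ is expected to give the same estimator.

Wang, Zhou and Li (2013) based a variable selection procedure on this device. They estimate the weights after dimension reduction, fit all covariates without a penalty, and use that fit to weight an adaptive lasso (Zou, 2006). Their theory keeps $p$ fixed, while one of their simulations has 100 covariates and 200 subjects. They also send the whole mass of a case censored above the target quantile to $Y^{+\infty}$, whereas Wang and Wang (2009) leave it in place. This raises a question that we have not seen asked. When $p$ is comparable to $n$, is any value of $Y^{+\infty}$ sufficiently large?

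Work on high-dimensional censored quantile regression, such as Zheng, Peng and He (2018) and He et al. (2022), studies sequential estimators and their convergence rates. Closer to our question are existence thresholds for unregularized estimators. These go back to Cover (1965), and were developed for binary regression by Candès and Sur (2020), Tang and Ye (2020) and Han and Ren (2022). The most general result we know, due to Koriyama and Bellec (2025), covers smooth strictly convex losses that are bounded below. There the threshold depends only on which losses are coercive, increasing or decreasing, and it is never below the fraction of coercive losses.

That theory does not apply here. As $Y^{+\infty}$ grows, the centered loss of a censored case typically becomes unbounded below. The sizes of the weights then matter, and these weights are estimated from the same data. One special case has appeared in another form. At the median, with weights in $\{0,1\}$ and noise covariates only, our condition is the dual certificate for $\ell_1$ decoding (Candès and Tao, 2005). Its threshold, including a logarithmic factor, is known (Donoho and Tanner, 2009; Amelunxen et al., 2014).

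We answer the question in three steps, for a fixed number of informative covariates and independent Gaussian noise covariates. First, for consistent and nondegenerate weights, we find the exact threshold with and without a lasso penalty. We also describe adaptive-lasso selection on each side of it, under further conditions on the lower side. Second, we find the leading behavior of the threshold under light censoring and near the end of follow-up. In an example at the median with 30% administrative censoring, the estimator breaks down near $p/n=0.25$, although 70% of the cases are complete. Third, we treat weights that need not be consistent, including weights computed from in-sample sliced inverse regression.

## 2. Stability of Redistribution-of-Mass

### 2.1. Model setup

Let $T$ and $C$ be survival and censoring times that are independent given $\mathbf x\in R^p$, whose first entry is 1. We observe $n$ copies of $(\mathbf x,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. The conditional distribution function $F(\cdot|\mathbf x)$ of $T$ is continuous, and $F(\mathbf x^T\beta_0|\mathbf x)=\tau$ for a fixed $\tau\in(0,1)$. The *ideal weight* of Wang, Zhou and Li (2013) is

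$$w=\delta+(1-\delta)\frac{(\tau-\pi)_+}{1-\pi},\qquad \pi=F(C|\mathbf x).\tag{2.1}$$

Write $M$ for $Y^{+\infty}$. For any weight vector $\mathbf w\in[0,1]^n$ and penalty levels $\ell_j\ge0$, the objective is

$$L_M(b)=\sum_{i=1}^n\{w_i\rho_\tau(Y_i-\mathbf x_i^Tb)+(1-w_i)\rho_\tau(M-\mathbf x_i^Tb)\}+\sum_{j=1}^p\ell_j|b_j|,\tag{2.2}$$

where $\rho_\tau(y)=\tau y+(-y)_+$.

The initial estimator $\tilde\beta$ minimizes (2.2) with $\ell_j=0$. We break ties by taking the lexicographically smallest vector of fitted values. The adaptive lasso then uses $\ell_j=\lambda_n|\tilde\beta_j|^{-r}$, with $b_j$ held at zero if $\tilde\beta_j=0$.

### 2.2. When the artificial response is irrelevant

Up to a term free of $b$, $L_M(b)$ equals

$$\bar L_M(b)=L_\infty(b)+\sum_i(1-w_i)(\mathbf x_i^Tb-M)_+,\tag{2.3}$$

where

$$L_\infty(b)=\sum_i\{w_i(\mathbf x_i^Tb-Y_i)_+-\tau\mathbf x_i^Tb\}+\sum_j\ell_j|b_j|.$$

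Call the problem *stable* if $L_\infty$ is bounded below. Being convex and piecewise linear, $L_\infty$ then attains its minimum. Let $X$ be the design matrix and put $B(\mathbf w)=\prod_i[\tau-w_i,\tau]$.

**Proposition 1** *The problem is stable if and only if some $a\in B(\mathbf w)$ satisfies $|(X^Ta)_j|\le\ell_j$ for all $j$. If it is stable, each minimizer $b$ of $L_\infty$ minimizes $L_M$ for all $M\ge\max_i\mathbf x_i^Tb$. If it is unstable, then for every $M$, every minimizer $b$ of $L_M$ has $\mathbf x_i^Tb\ge M$ for some $i$ with $w_i<1$.*

Thus a sufficiently large $Y^{+\infty}$ exists exactly when the problem is stable.

### 2.3. Asymptotic properties

Write $\mathbf x=(\mathbf u^T,\mathbf z^T)^T$, and let $\hat{\mathbf w}\in[0,1]^n$ be the weights used in (2.2). We use the following assumptions.

A1 The vectors $(\mathbf u_i,Y_i,\delta_i,w_i)$ are i.i.d. with a fixed law. Here $\mathbf u\in R^d$ contains the intercept, $w\in[0,1]$, $E\|\mathbf u\|^2<\infty$ and $E|Y|<\infty$. The $\mathbf z_i$ are i.i.d. $N(0,I_{p-d})$ and independent of these vectors. Also $p/n\to\kappa\in(0,\infty)$.

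A2 We have $P(w<\tau)>0$, and

$$E\{w(\mathbf u^Tb)_+\}>\tau E(\mathbf u^Tb)\quad\text{for all }b\ne0.\tag{2.4}$$

A3 $n^{-1}\sum_i(\hat w_i-w_i)^2\to0$ in probability.

A4 The $\mathbf z_i$ are independent of $(\mathbf u_i,Y_i,\hat w_i)_{i\le n}$. The conditional density of $Y$ given $\mathbf u$ exists and is bounded. The function $E\{w(\mathbf u^Tb-Y)_+-\tau\mathbf u^Tb\}$ has a unique minimizer $\beta_u$.

**Remark 1** Without a penalty, stability depends on $X$ only through its column space. For that question, A1 therefore covers Gaussian designs with any nonsingular covariance, when $(T,C)$ depends on finitely many indices and their joint law with $(T,C)$ is fixed. Assumption A3 allows the weights to depend on all the data. Assumption A4 is used only in Theorem 2(i).

The weight $w$ need not be (2.1), so the convention of Wang and Wang (2009) is included. For (2.1), conditioning on $C$ gives $E\{wI(Y\le\mathbf x^T\beta_0)|\mathbf u\}=\tau$. Hence $\beta_u$ in A4 is the true coefficient, and

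$$E(w|\mathbf u)=\tau+\eta(\mathbf u),\qquad \eta(\mathbf u)=P(\mathbf x^T\beta_0<T\le C\,|\,\mathbf u).\tag{2.5}$$

So (2.4) holds if $E(\mathbf u\mathbf u^T)$ is nonsingular and $\eta(\mathbf u)>0$ almost surely. The condition $P(w<\tau)>0$ then says that some censoring occurs after failures have become possible.

Let $g\sim N(0,1)$ be independent of $(\mathbf u,w)$. Let $\mathcal K$ be the set of measurable functions $a$ of $(g,\mathbf u,w)$ with $\tau-w\le a\le\tau$ and $E(a\mathbf u)=0$. With $\|a\|_2^2=E(a^2)$, define

$$\kappa^*(\lambda)=\sup_{a\in\mathcal K}\frac{\{E(ga)\}_+^2}{E(\|a\|_2|g|-\lambda)_+^2},\qquad \kappa^*=\kappa^*(0)=\sup_{a\in\mathcal K}\frac{\{E(ga)\}_+^2}{E(a^2)}.\tag{2.6}$$

**Theorem 1** *Suppose A1–A3 hold, and $\ell_j=\lambda\sqrt n$ for a fixed $\lambda\ge0$. Then $0<\kappa^*(\lambda)<\infty$ and $\kappa^*<1$. There are constants $K,\epsilon>0$ such that the following hold with probability tending to one.*

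*(i) If $\kappa<\kappa^*(\lambda)$, the problem is stable. For all $M\ge K\sqrt n$, the functions $L_M$ and $L_\infty$ have the same minimizers, all of norm at most $K$.*

*(ii) If $\kappa>\kappa^*(\lambda)$, the problem is unstable. For every $M$ and every minimizer $b$ of $L_M$, at least $\epsilon n$ cases with $\hat w_i<1$ satisfy $\mathbf x_i^Tb\ge M$.*

We next turn to the adaptive lasso.

**Theorem 2** *Suppose A1–A3 hold and $r\ge1$. There are constants $K,\epsilon>0$ such that the following hold with probability tending to one.*

*(i) Suppose $\kappa<\kappa^*$, A4 holds, $n^{r/2-1}\lambda_n\to0$, and $n^{(r-1)/2}(\log n)^{-(r+1)/2}\lambda_n\to\infty$. For all $M\ge K\sqrt n$, every adaptive-lasso solution selects all nonzero coordinates of $\beta_u$ and no coordinate of $\mathbf z$.*

*(ii) Suppose $\kappa>\kappa^*$. For every value of $\lambda_n$ there is a data-dependent $M_0$ such that, for all $M\ge M_0$, every adaptive-lasso solution selects at least $\epsilon n$ coordinates of $\mathbf z$.*

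**Remark 2** Part (i) gives model selection consistency when $\beta_u$ has no zero coordinate. For example, one may take $r=2$ and $\lambda_n=n^{-1/4}$. In part (ii), $\lambda_n$ is fixed before $M$ is made large. We make no claim about tuning rules that increase $\lambda_n$ with $M$.

The next theorem describes the size of the threshold. Put $\tau_0=\min(\tau,1-\tau)$.

**Theorem 3** *Consider laws that satisfy A2.*

*(i) Let $\mathbf u$ have a fixed bounded law. Suppose $c=P(w<1)\to0$, and $\Delta=E(\tau-w)_+^2$ satisfies $\liminf\Delta/c>0$. Then*

$$1-\kappa^*\sim2\tau_0^{-2}\Delta\log(1/c).$$

*(ii) Let $w$ be the ideal weight. Suppose $\eta=E\eta(\mathbf u)\to0$, the ratio $\eta(\mathbf u)/\eta$ is uniformly bounded, and $\liminf P(\delta=1)>0$. Then*

$$\kappa^*\sim\frac{2\eta^2\log(1/\eta)}{E(w-\tau)^2}.$$

*(iii) For a fixed law, $\log\kappa^*(\lambda)\sim\lambda^2/(2\sigma_0^2)$ as $\lambda\to\infty$, where $\sigma_0=\inf_{a\in\mathcal K}\|a\|_2>0$.*

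For the ideal weights, $c$ is the censoring rate. Quantile regression on the uncensored cases alone has a bounded solution set whenever their design has full rank, which allows $p/n$ up to $1-c$. By part (i), redistribution breaks down earlier under light censoring. By part (iii), the smallest lasso penalty that restores stability is about $\sigma_0(2n\log\kappa)^{1/2}$ when $\kappa$ is large.

**Remark 3** For $\lambda=0$ and $\hat w_i=w_i$, the threshold for stability is unchanged if the noise entries are i.i.d., symmetric and bounded with unit variance. This includes uniform covariates. The argument is given after the proof of Theorem 1.

### 2.4. Weights that need not be consistent

Unregularized sliced inverse regression is inconsistent when $\kappa>0$ (Lin, Zhao and Liu, 2018), so A3 cannot be expected for weights built from it. We give two results that do not use A3. Both concern the unpenalized problem.

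Call $\mathbf w\in[0,1]^n$ *admissible* if $w_i=1$ whenever $\delta_i=1$. Put $\chi(y)=E(g-y)_+^2$ and

$$J(c,\Delta)=\inf_{t\ge0}\Big[(1-c)\{\chi(t\tau)+\chi(t(1-\tau))\}+(t\sqrt\Delta-\sqrt c)_+^2\Big].\tag{2.7}$$

**Theorem 4** *Suppose A1 holds. Let $c=P(\delta=0)$ and fix $\Delta>0$.*

*(i) If $\kappa>1-J(c,\Delta)$, then with probability tending to one, every admissible $\mathbf w$ with $n^{-1}\sum_i(\tau-w_i)_+^2\ge\Delta$ gives an unstable problem. As $c\to0$ with $\Delta\asymp c$,*

$$J(c,\Delta)\ge\{2+o(1)\}\tau_0^{-2}\Delta\log(1/c).$$

*(ii) If $w=\delta$ satisfies A2 and $\kappa$ is below its threshold (2.6), then with probability tending to one, every admissible $\mathbf w$ gives a stable problem.*

Part (i) holds simultaneously for all methods of dimension reduction and bandwidth selection. For a given $\Delta$, none of them improves on the leading constant in Theorem 3(i).

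For sliced inverse regression we can be more exact. Let $\mathbf h=\mathbf h(Y,\delta)\in R^k$ be bounded, for example a vector of slice indicators. Let $\mathbf f_i$ be the fitted values from the least squares regression of $\mathbf h_i$ on all $p$ covariates.

Assume $E(\mathbf u\mathbf u^T)$ is nonsingular. Let $\mathbf e$ be the residual from the population least squares regression of $\mathbf h$ on $\mathbf u$, and assume $\Sigma=E(\mathbf e\mathbf e^T)$ is nonsingular. With $\xi\sim N(0,\Sigma)$ independent of $(\mathbf u,Y,\delta,g)$, put

$$\zeta=(1-\kappa)\mathbf e+\{\kappa(1-\kappa)\}^{1/2}\xi,\qquad \mathbf f=\mathbf h-\zeta,\qquad \mathbf v=(\mathbf u^T,\mathbf f^T)^T.\tag{2.8}$$

**Theorem 5** *In this setting, suppose A1 holds with $\kappa<1$, and $\hat{\mathbf w}$ is a function of $(\mathbf u_i,Y_i,\delta_i,\mathbf f_i)_{i\le n}$. Suppose that*

$$n^{-1}\sum_i\{\hat w_i-\omega(Y_i,\delta_i,\mathbf f_i)\}^2\to0$$

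*in probability, where $\omega$ takes values in $[0,1]$ and is almost surely continuous at $(Y,\delta,\mathbf f)$. Put $w=\omega(Y,\delta,\mathbf f)$, and suppose (2.4) holds with $\mathbf v$ in place of $\mathbf u$. Let*

$$D=\sup\big\{E(ga)-\sqrt\kappa\,\|a-\Pi a\|_2:\ \tau-w\le a\le\tau,\ E(a\mathbf v)=0\big\},$$

*where $a$ is a function of $(g,w,\mathbf v,\zeta)$ and $\Pi$ is the $L_2$ projection on the linear span of the coordinates of $\zeta$. With probability tending to one, the problem is stable if $D>0$ and unstable if $D<0$.*

**Remark 4** Sliced inverse regression indices, scaled to unit sample variance, are canonical variates of $\mathbf x$ against $\mathbf h$. They are therefore affine functions of $\mathbf f_i$, with coefficients determined by the sample moments of $(\mathbf f_i,\mathbf h_i)$. Weights from the estimator of Beran (1981) on these indices have the form required in Theorem 5, and their convergence is a hypothesis of the theorem. This includes slicing on $(Y,\delta)$ jointly, as in the double slicing of Li, Wang and Chen (1999).

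## 3. Examples

**Example 1.** Let $\tau=1/2$ and $\mathbf u=1$. Let follow-up end at a fixed time beyond the median, so that $c\in(0,1/2)$. The ideal weight is then $w=\delta$.

By (2.6), $\kappa^*$ is the squared norm of the projection $y$ of $g$ on the cone generated by $\mathcal K$. Introduce a multiplier $\mu$ for the constraint $Ey=0$. For some $t>0$, the projection equals $t$ on censored cases, and equals $g-\mu$ truncated to $[-t,t]$ on uncensored cases.

Put $\alpha=t+\mu$, $\gamma=t-\mu$ and $\Psi(y)=E(g-y)_+$. Stationarity in $t$ and the constraint become

$$c\alpha=(1-c)\{\Psi(\alpha)+\Psi(\gamma)\},\qquad \alpha-\gamma=4(1-c)\Psi(\gamma).$$

By Stein's identity, $\kappa^*=E(gy)=(1-c)P(-\gamma<g<\alpha)$. Table 1 gives numerical solutions.

Table 1: Thresholds at the median under administrative censoring, to two decimals.

| $c$ | $\alpha$ | $\gamma$ | $\kappa^*$ | Complete-case limit $1-c$ |
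|---|---|---|---|---|
| 0.15 | 1.18 | 0.67 | 0.54 | 0.85 |
| 0.30 | 1.14 | −0.05 | 0.25 | 0.70 |

Under the convention of Wang and Wang (2009), all weights in this example equal 1, and the problem is always stable. The two conventions have the same score at $\beta_0$, but they differ sharply when $p$ is large.

**Example 2.** Let the censoring hazard be $\theta$ times the failure hazard, so that $c=\theta/(1+\theta)$. On the censored cases, $\pi$ has subdensity $\theta(1-\pi)^\theta$. At the median, as $\theta\to0$,

$$\frac\Delta c\to\frac14\int_0^{1/2}\Big(\frac{\pi}{1-\pi}\Big)^2d\pi+\frac18=\frac{1-\log2}{2}.$$

For a fixed bounded law of $\mathbf u$ with nonsingular second moments, Theorem 3(i) gives

$$1-\kappa^*\sim4(1-\log2)\,c\log(1/c).$$

The convention of Wang and Wang (2009) removes the term $1/8$, but the logarithmic factor remains.

## 4. Discussion

In the designs studied here, $Y^{+\infty}$ can be treated as a computational convenience only below a threshold for $p/n$. Above the threshold it is a tuning parameter, and increasing it pulls the fit upward without bound.

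Proposition 1 gives a check that needs no distributional assumptions. If every artificial response with positive mass lies strictly above the fit, the problem is stable. Stability is also monotone in the weights, so leaving late-censored cases in place can only help it.

Several questions remain open. We have not treated the boundary $\kappa=\kappa^*$ or found the limit of $\tilde\beta$ below it. Theorem 2 does not cover informative covariates whose coefficient vanishes at level $\tau$. For inconsistent weights from iterative dimension reduction methods, we have only the bounds of Theorem 4.

## APPENDIX

Write $X=(U,Z)$, $m=p-d$ and $b=(b_u,b_z)$. We abbreviate "with probability approaching one" to w.p.a.1. Under A1 there is a constant $K_0$ with $\|X\|_{op}\le K_0\sqrt n$ w.p.a.1. Every $a\in B(\mathbf w)$ has $\|a\|\le\sqrt n$.

The two-sided use of Gordon's inequality follows Stojnic (2013) and Thrampoulidis, Oymak and Hassibi (2015). Limits expressed as optimization over random variables appear in Montanari et al. (2023) and Koriyama and Bellec (2025).

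**Proof of Proposition 1.**

Let $\mathcal Q=\prod_j[-\ell_j,\ell_j]$ and

$$R_{\mathbf w}(b)=\sum_i\{w_i(\mathbf x_i^Tb)_+-\tau\mathbf x_i^Tb\}+\sum_j\ell_j|b_j|=\max_{a\in B(\mathbf w)}(-a^TXb)+\max_{y\in\mathcal Q}y^Tb.$$

This function is positively homogeneous, and

$$|L_\infty(b)-R_{\mathbf w}(b)|\le\sum_i|Y_i|.\tag{A.1}$$

Hence stability is equivalent to $R_{\mathbf w}\ge0$. The minimax theorem gives

$$\min_{\|b\|\le1}R_{\mathbf w}(b)=-\min_{a\in B(\mathbf w)}\operatorname{dist}(X^Ta,\mathcal Q),\tag{A.2}$$

which proves the criterion. The second assertion follows from (2.3).

Now let $b$ minimize $L_M$, and put $\mathcal I=\{i:w_i<1,\ \mathbf x_i^Tb\ge M\}$. The subgradient condition gives $X^Ta\in\mathcal Q$ for some

$$a_i=\tau-w_i\theta_i-(1-w_i)\theta_i',\qquad \theta_i,\theta_i'\in[0,1],$$

with $\theta_i'=0$ when $\mathbf x_i^Tb<M$. Therefore

$$\text{raising the weights in }\mathcal I\text{ to 1 gives a stable problem.}\tag{A.3}$$

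In particular, $\mathcal I$ is nonempty if the original problem is unstable. ∎

We use Gordon's (1988) inequality in the following form (Thrampoulidis, Oymak and Hassibi, 2015). Let $G$, $\mathbf g_1$ and $\mathbf g_2$ have independent standard normal entries. Let $x$ and $y$ range over compact sets, and let $\psi$ be continuous. Then for every $t$,

$$P\Big[\min_x\max_y\{y^TGx+\psi(x,y)\}<t\Big]\le2P\Big[\min_x\max_y\{\|x\|\mathbf g_1^Ty+\|y\|\mathbf g_2^Tx+\psi(x,y)\}\le t\Big].\tag{A.4}$$

We call the min-max on the right the auxiliary value. Below, $\mathbf g\in R^n$ and $\mathbf g^*\in R^m$ are standard normal vectors, independent of each other and of the data. For a nonempty compact $\mathcal S\subset R^n$ and $\Lambda\ge0$, put

$$\mathcal D(\mathcal S)=\max_{a\in\mathcal S}\Big\{\mathbf g^Ta-\big\|(\|a\|\,|\mathbf g^*|-\Lambda)_+\big\|\Big\},$$

where absolute values and positive parts are taken coordinatewise.

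**Lemma 1** *For an $n\times m$ standard Gaussian matrix $G$ and any $t$,*

*(i)* $P\big[\min_{\|b\|=1}\{\max_{a\in\mathcal S}(-a^TGb)+\Lambda\|b\|_1\}<t\big]\le2P\{\mathcal D(\mathcal S)\le t\}$;

*(ii)* $P\big[\min_{a\in\mathcal S}\operatorname{dist}(G^Ta,[-\Lambda,\Lambda]^m)<t\big]\le2P\{\mathcal D(\mathcal S)\ge-t-\Lambda\}$.

**Proof.** The distance from $y$ to the cube is $d(y)=\|(|y|-\Lambda)_+\|$. We have

$$d(y)-\Lambda\le\max_{\|b\|=1}(y^Tb-\Lambda\|b\|_1)\le d(y).\tag{A.5}$$

The upper bound follows from the Cauchy–Schwarz inequality. If $d(y)>0$, the normalized soft-thresholded vector attains it. If $d(y)=0$, a signed coordinate vector gives the lower bound.

For (i), apply (A.4) to $-G$ with $x=b$ and $y=a$. By (A.5), the auxiliary value is at least $\mathcal D(\mathcal S)$.

For (ii), the minimum distance is at least $\min_a\max_{\|b\|=1}(a^TGb-\Lambda\|b\|_1)$. The auxiliary value of this problem is at least $\min_a\{\mathbf g^Ta+d(\|a\|\mathbf g^*)\}-\Lambda$, which has the law of $-\mathcal D(\mathcal S)-\Lambda$. ∎

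**Lemma 2** *Let $(w_i,\mathbf v_i,\zeta_i)_{i\le n}$ be a random array with $w_i\in[0,1]$. Suppose its empirical law converges in probability, in the 2-Wasserstein distance, to the law of $(w,\mathbf v,\zeta)$. Suppose (2.4) holds for $(w,\mathbf v)$, and $E(\zeta\zeta^T)$ is nonsingular.*

*Let $V$ have rows $\mathbf v_i^T$, and let $\mathcal K_n=\{a\in B(\mathbf w):V^Ta=0\}$. Let $Q$ project on the orthogonal complement of the columns of the matrix with rows $\zeta_i^T$. The component $\zeta$ may be absent, in which case $Q=I$ and $\Pi=0$.*

*(i) There is $\epsilon_0>0$ such that, w.p.a.1, $\max_{a\in B(\mathbf w)}(-a^TVb)\ge\epsilon_0n\|b\|$ for all $b$, and every $a\in B(\mathbf w)$ is within distance $\|V^Ta\|/(\epsilon_0\sqrt n)$ of $\mathcal K_n$.*

*(ii) If $\Lambda=\lambda\sqrt n$ and $m/n\to\kappa\ge0$, then $\mathcal D(Q\mathcal K_n)/n$ converges in probability to*

$$D=\sup\big\{E(ga)-\sqrt\kappa\,s(\|a-\Pi a\|_2):\ \tau-w\le a\le\tau,\ E(a\mathbf v)=0\big\},$$

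*where $s(\sigma)^2=E(\sigma|g|-\lambda)_+^2$, and $a$ and $\Pi$ are as in Theorem 5.*

**Proof.** The empirical law of $(g_i,w_i,\mathbf v_i,\zeta_i)$ also converges in probability. By passing to subsequences, we may treat the convergences below as almost sure.

(i) The convex functions $n^{-1}\sum_i\{w_i(\mathbf v_i^Tb)_+-\tau\mathbf v_i^Tb\}$ converge pointwise, hence uniformly on the unit sphere. Their limit is positive there by (2.4). This proves the first claim, and shows that $V^TB(\mathbf w)/n$ contains the ball of radius $\epsilon_0$ about zero.

Given $a$ with $y=V^Ta/n\ne0$, choose $a'\in B(\mathbf w)$ with $V^Ta'/n=-\epsilon_0y/\|y\|$. Put $\theta=\|y\|/(\epsilon_0+\|y\|)$. Then $(1-\theta)a+\theta a'$ lies in $\mathcal K_n$ and is within $\theta\sqrt n$ of $a$.

(ii) Put $\sigma=\|Qa\|/\sqrt n\in[0,1]$. Since $I-Q$ has bounded rank, $\mathbf g^TQa=\mathbf g^Ta+O_p(\sqrt n)$ uniformly on $B(\mathbf w)$. By the law of large numbers and monotonicity in $\sigma$, the normalized objective is uniformly

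$$n^{-1}\mathbf g^Ta-\sqrt\kappa\,s(\sigma)+o_p(1).$$

Writing bars for sample averages, we have $\sigma^2=\overline{a^2}-\overline{a\zeta}^{\,T}(\overline{\zeta\zeta^T})^{-1}\overline{a\zeta}$.

For the upper bound, append the coordinates of a maximizer to the array. The joint empirical laws are tight. Any subsequential limit satisfies the interval constraint and $E(a\mathbf v)=0$. The displayed moments converge by uniform integrability. Replacing $a$ by its conditional expectation given $(g,w,\mathbf v,\zeta)$ preserves the constraints, $E(ga)$ and $\Pi a$, and does not increase $\|a-\Pi a\|_2$. So the limit superior is at most $D$.

For the lower bound, write a feasible $a$ as $\tau-w\theta$ with $0\le\theta\le1$. Approximate $\theta$ within $\epsilon$ in $L_2$ by a continuous $[0,1]$-valued function, and evaluate the resulting $a$ on the array. In the limit, this vector has $\|V^Ta\|/n=O(\epsilon)$, and its objective is within $O(\epsilon)$ of the population objective. By (i), moving it into $\mathcal K_n$ costs a further $O(\epsilon)$, since $s$ is 1-Lipschitz. Now let $\epsilon\to0$. ∎

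**Proof of Theorem 1.**

By (2.4), the vectors $E(a\mathbf u)$, with $a\in[\tau-w,\tau]$ a function of $(\mathbf u,w)$, fill a neighborhood of zero. We can therefore mix a small multiple of $\tau-wI(g<0)$ with such a function to get an element of $\mathcal K$ with $E(ga)>0$.

Every $a\in\mathcal K$ has $\Delta\le E(a^2)\le1$, where $\Delta=E(\tau-w)_+^2>0$. Hence $0<\kappa^*(\lambda)<\infty$. Moreover,

$$\{E(ga)\}^2\le E\operatorname{var}(a|\mathbf u,w)\le E(a^2)-\Delta,$$

so $\kappa^*<1$.

Apply Lemma 2 with $\mathbf v=\mathbf u$ and no $\zeta$. Since $s(\|a\|_2)$ is bounded away from zero on $\mathcal K$, we have $D>0$ if $\kappa<\kappa^*(\lambda)$ and $D<0$ if $\kappa>\kappa^*(\lambda)$.

Let $\mu_n(\mathbf w)=n^{-1}\min_{\|b\|=1}R_{\mathbf w}(b)$. W.p.a.1, for all pairs of weight vectors,

$$|\mu_n(\mathbf w)-\mu_n(\mathbf w')|\le K_0\|\mathbf w-\mathbf w'\|/\sqrt n.\tag{A.6}$$

Removing the penalty on $b_u$ changes $\mu_n$ by $O(n^{-1/2})$. We first bound $\mu_n$ without that penalty, using the weights $w_i$ of A1. Lemma 1 is applied conditionally on $(U,\mathbf w)$, with $G=Z$, $\mathcal S=\mathcal K_n$ and $\Lambda=\lambda\sqrt n$.

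(i) Lemmas 1(i) and 2 give, w.p.a.1 and for all $b$,

$$R_{\mathbf w}(b)\ge\tfrac12Dn\|b_z\|,\qquad R_{\mathbf w}(b)\ge\epsilon_0n\|b_u\|-K_0n\|b_z\|.\tag{A.7}$$

Together these bound $\mu_n(\mathbf w)$ below by a positive constant. By A3 and (A.6), $\mu_n(\hat{\mathbf w})\ge\epsilon_1>0$ w.p.a.1.

By (A.1), any $b$ with $L_\infty(b)\le L_\infty(0)$ satisfies $\|b\|\le2\sum_i|Y_i|/(n\epsilon_1)$. Thus the minimizers of $L_\infty$ have bounded norm, and their fitted values are at most $K\sqrt n$ for a suitable $K$. For $M\ge K\sqrt n$, (2.3) shows that $\bar L_M\ge L_\infty$ with equality at these minimizers. The two sets of minimizers therefore coincide.

(ii) Lemmas 1(ii) and 2(ii) show that, w.p.a.1, the distance from $Z^Ta$ to $[-\Lambda,\Lambda]^m$ is at least $|D|n/2$ on $\mathcal K_n$. By Lemma 2(i), it is at least

$$|D|n/2-K_0\|U^Ta\|/\epsilon_0$$

on all of $B(\mathbf w)$. So either this distance or $\|U^Ta\|$ exceeds a fixed positive multiple of $n$. By (A.2), A3 and (A.6), $\mu_n(\hat{\mathbf w})\le-\epsilon_1<0$ w.p.a.1.

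Finally, (A.3) and (A.6) force $K_0(|\mathcal I|/n)^{1/2}\ge\epsilon_1$ for every $M$ and every minimizer. ∎

**Proof of Remark 3.**

We use the following consequence of Theorem I of Oymak and Tropp (2018). Let $\mathcal S\subset R^n$ be compact and convex with $0\notin\mathcal S$. Suppose

$$\delta(\mathcal S)=E\Big(\max_{a\in\mathcal S}\mathbf g^Ta/\|a\|\Big)_+^2$$

is at least a fixed positive multiple of $n$. For entries as in Remark 3, $P(0\in Z^T\mathcal S)$ tends to one if $m\le(1-\epsilon)\delta(\mathcal S)$, and to zero if $m\ge(1+\epsilon)\delta(\mathcal S)$, uniformly in $\mathcal S$.

Under A2, $0\notin\mathcal K_n$ w.p.a.1. Applying Lemma 2(ii) with $\lambda=0$ at ratios on both sides of $\kappa^*$ gives

$$n^{-1}\Big(\max_{a\in\mathcal K_n}\mathbf g^Ta/\|a\|\Big)_+^2\to\kappa^*$$

in probability. The left side is at most $\|\mathbf g\|^2/n$, which is uniformly integrable. Hence $\delta(\mathcal K_n)/n\to\kappa^*$ in probability, and Proposition 1 completes the argument. ∎

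**Proof of Theorem 2.**

(i) The norm bound in the proof of Theorem 1(i), obtained with $\lambda=0$, remains valid after any nonnegative penalty is added. For $M\ge K\sqrt n$ we may therefore use $L_\infty$ at both stages.

We first show that $\|\tilde\beta_z\|$ is bounded away from zero. The tie-breaking rule selects an extreme point of a compact set of minimizers, so $\tilde\beta$ has at least $p$ zero residuals. If $\|\tilde\beta_z\|\le\epsilon$, at most $K_0^2\epsilon n$ cases have $|\mathbf z_i^T\tilde\beta_z|>\sqrt\epsilon$. Then at least $p-K_0^2\epsilon n$ cases satisfy $|Y_i-\mathbf u_i^T\tilde\beta_u|\le\sqrt\epsilon$. By A4 and the Glivenko–Cantelli theorem for slabs, every such slab contains at most $\{O(\sqrt\epsilon)+o_p(1)\}n$ cases. For small fixed $\epsilon$ this is impossible w.p.a.1.

We next use rotational invariance, as in El Karoui et al. (2013). Let $Z_0$ be the residual matrix from regressing $Z$ on $U$. Given $(\mathbf u_i,Y_i,\hat w_i)_{i\le n}$, the fitted vector $\hat{\mathbf y}=X\tilde\beta$ depends only on the column space of $Z_0$, and

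$$\tilde\beta_z=(Z_0^TZ_0)^{-1}Z_0^T\hat{\mathbf y},\qquad \tilde\beta_u=(U^TU)^{-1}U^T(\hat{\mathbf y}-Z\tilde\beta_z).$$

Replacing $Z$ by $ZO$, with $O$ orthogonal, replaces $\tilde\beta_z$ by $O^T\tilde\beta_z$. Thus $\tilde\beta_z$ has a uniformly distributed direction, and $\|\tilde\beta_z\|_\infty=O_p\{(\log n/n)^{1/2}\}$.

Also, $U^TZ$ is conditionally independent of $Z_0$. Given $Z_0$ as well, $\tilde\beta_u$ is normal with covariance $\|\tilde\beta_z\|^2(U^TU)^{-1}$. Hence $1/|\tilde\beta_j|=O_p(\sqrt n)$ for $j\le d$. The conditions on $\lambda_n$ now give

$$\max_{j\le d}\ell_j=o_p(n),\qquad \min_{j>d}\ell_j/(n\log n)^{1/2}\to\infty\ \text{in probability}.\tag{A.8}$$

Put $a_i(b_u)=\tau-\hat w_iI(Y_i<\mathbf u_i^Tb_u)$. Then $-X^Ta(b_u)$ is a subgradient of the unpenalized objective at $(b_u,0)$. The vector $a(b_u)$ takes $O(n^d)$ values, and this collection is independent of $Z$. A Gaussian union bound gives

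$$\sup_{b_u}\|Z^Ta(b_u)\|_\infty=O_p\{(n\log n)^{1/2}\}.$$

By (A.8) and convexity, w.p.a.1 the penalized objective at $(b_u,b_z)$ exceeds its value at $(b_u,0)$ whenever $b_z\ne0$.

On $b_z=0$, the normalized objective is convex and converges pointwise in probability to the function in A4. Its minimizers therefore converge to $\beta_u$, and all nonzero coordinates are retained.

(ii) We first show that small submodels are stable. Apply (A.4) as in Lemma 1(i), with $\Lambda=0$ and with $b_z$ restricted to unit vectors having at most $\epsilon n$ nonzero entries. The auxiliary value is at least

$$\max_{a\in\mathcal K_n}\mathbf g^Ta-\sqrt n\Big(\epsilon n\sum_jg_j^{*4}\Big)^{1/4}=n\Big\{\sup_{a\in\mathcal K}E(ga)-(3\kappa\epsilon)^{1/4}+o_p(1)\Big\},$$

where we used Lemma 2(ii) with ratio zero. The limit in braces is positive for small $\epsilon$. The argument from (A.7), together with A3, now applies to these sparse vectors. W.p.a.1, every unpenalized submodel consisting of $\mathbf u$ and at most $\epsilon n$ noise covariates is stable.

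Fix data for which this holds and the full unpenalized problem is unstable. By (2.3), the penalized $\bar L_M$ is bounded below on these finitely many submodels, uniformly in $M$ and in the penalty.

On the other hand, there is $b^0$ with $\max_i|\mathbf x_i^Tb^0|\le1$ at which the unpenalized $R_{\hat{\mathbf w}}$ is negative. Evaluating at $Mb^0$ and using (A.1) shows that the unpenalized value $\bar L_M(\tilde\beta)$ tends to $-\infty$ as $M\to\infty$.

Set to zero the coordinates of $\tilde\beta$ that are smaller than 1 in absolute value. This raises the loss by at most $\sum_{i,j}|x_{ij}|$. The resulting vector has adaptive penalty at most $\lambda_np$, because $r\ge1$. So the penalized minimum also tends to $-\infty$, and for large $M$ it is not attained in any of the small submodels. ∎

**Proof of Theorem 3.**

(i) Minimizing over $t$ gives

$$1-\kappa^*=\inf_{t\ge0,\ a\in\mathcal K}E(g-ta)^2.$$

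On $\{w=1\}$ we have $ta\in[-t(1-\tau),t\tau]$. On $\{w<1\}$, the $L_2$ norm of $a$ is at least $\sqrt\Delta$ and that of $g$ is $\sqrt c$. Hence $1-\kappa^*\ge J(c,\Delta)$.

Put $y_c=\{2\log(1/c)\}^{1/2}$, and recall that $\log\chi(y)\sim-y^2/2$ as $y\to\infty$. If $t\tau_0\le(1-\epsilon)^{1/2}y_c$, the first term in (2.7) is at least $c^{1-\epsilon+o(1)}$, which dominates $c\log(1/c)$. Otherwise, the second term is at least $\{1-\epsilon+o(1)\}\Delta y_c^2/\tau_0^2$. Thus

$$J(c,\Delta)\ge\{1+o(1)\}\Delta y_c^2/\tau_0^2.\tag{A.9}$$

For the reverse bound, take $t=(y_c+1)/\tau_0$. On $\{w<1\}$, set $a=(\tau-w)_+$. On $\{w=1\}$, set $ta=\bar g-\mathbf u^T\theta$, where $\bar g$ is $g$ truncated to $[-y_c,y_c]$ and

$$E\{\mathbf u\mathbf u^TI(w=1)\}\,\theta=tE\{(\tau-w)_+\mathbf u\}.$$

Then $E(a\mathbf u)=0$ and $\theta=O(tc)$. Eventually $|\mathbf u^T\theta|\le1$, so $a\in\mathcal K$. Since $2\chi(y_c)\le\exp(-y_c^2/2)=c$,

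$$E(g-ta)^2\le2c+O(t^2c^2)+t^2\Delta.$$

This matches (A.9).

(ii) Write $a\in\mathcal K$ as $\tau-w+y$. Then $0\le y\le1$, and the intercept constraint together with (2.5) gives $Ey=\eta$. Hence $\|a\|_2=\|w-\tau\|_2+O(\sqrt\eta)$, where $\|w-\tau\|_2^2\ge(1-\tau)^2P(\delta=1)$ stays away from zero.

Also $E(ga)=E(gy)$. Among variables in $[0,1]$ with mean $\eta$, this is largest for the indicator of an upper tail of $g$. So $E(ga)\le\{1+o(1)\}\eta\{2\log(1/\eta)\}^{1/2}$.

Conversely, let $\bar\Phi$ be the normal tail function. Take $y=wI\{g>t(\mathbf u)\}$, where $\bar\Phi\{t(\mathbf u)\}=\eta(\mathbf u)/\{\tau+\eta(\mathbf u)\}$. Then $E(a|\mathbf u)=0$. Since $\eta(\mathbf u)=O(\eta)$, we have $t(\mathbf u)\ge\{1+o(1)\}\{2\log(1/\eta)\}^{1/2}$ uniformly. Thus $E(gy)\ge E\{t(\mathbf u)y\}$ attains the same leading term.

(iii) The denominator in (2.6) equals $2\|a\|_2^2\chi(\lambda/\|a\|_2)$, which increases with $\|a\|_2$. The numerator is at most 1. This gives the upper bound.

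For the lower bound, take an element of $\mathcal K$ with norm at most $\sigma_0+\epsilon$, and average it over $g$. Mix in, with weight $\epsilon$, an element having $E(ga)>0$. The result has a positive numerator and norm at most $\sigma_0+2\epsilon$. Let $\lambda\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Theorem 4.**

(i) Every box $B(\mathbf w)$ in question lies in

$$\mathcal S=\Big\{a\in[\tau-1,\tau]^n:\sum_{\delta_i=0}a_i^2\ge n\Delta\Big\},$$

which is independent of $Z$. If $\mathcal S$ is empty there is nothing to prove. For $a\in\mathcal S$ and $t\ge0$,

$$\frac{\|\mathbf g-ta\|^2}{n}\ge\frac1n\sum_{\delta_i=1}\big[(g_i-t\tau)_+^2+\{-g_i-t(1-\tau)\}_+^2\big]+\Big\{t\sqrt\Delta-\Big(\frac1n\sum_{\delta_i=0}g_i^2\Big)^{1/2}\Big\}_+^2.$$

The right side converges uniformly on compact sets of $t$, and its last term excludes large $t$. Its infimum therefore converges to $J=J(c,\Delta)$. Minimizing the left side over $t$ gives

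$$(\mathbf g^Ta)_+^2\le n\|a\|^2\{1-J+o_p(1)\}$$

uniformly on $\mathcal S$. With $\Lambda=0$, it follows that

$$\mathcal D(\mathcal S)\le-n\sqrt\Delta\,\{\sqrt\kappa-\sqrt{1-J}+o_p(1)\}.$$

By Lemma 1(ii), w.p.a.1 no $a\in\mathcal S$ satisfies $Z^Ta=0$. Proposition 1 gives instability. The bound on $J$ is (A.9).

(ii) Every admissible $\mathbf w$ has $B(\mathbf w)\supset B(\delta_1,\ldots,\delta_n)$. The claim follows from Theorem 1 and Proposition 1. ∎

**Proof of Theorem 5.**

We condition on the fitted values, in the spirit of Bolthausen (2014). Let $H$ and $\hat H$ have rows $\mathbf h_i^T$ and $\mathbf f_i^T$, and let $\mathcal X$ be the column space of $X$. Throughout, condition on $(\mathbf u_i,Y_i,\delta_i)_{i\le n}$. The law of $\mathcal X$ is then invariant under the group $\mathcal O$ of orthogonal maps that fix the columns of $U$ and $H$.

We first find the limit of the fitted values. Let $H_0$ be the residual matrix of $H$ on $U$. Let $P$ project on the orthogonal complement of the columns of $U$ within $\mathcal X$. The range of $P$ is a uniformly distributed $m$-dimensional subspace of an $(n-d)$-dimensional space, and $H-\hat H=H_0-PH_0$.

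The squared length of the projection of a fixed unit vector has a beta distribution. By polarization, $H_0^TPH_0/n\to\kappa\Sigma$, while $H_0^TH_0/n\to\Sigma$. Write $PH_0=H_0A+N$, with the columns of $N$ orthogonal to those of $(U,H)$. Then, in probability,

$$A\to\kappa I,\qquad N^TN/n\to\kappa(1-\kappa)\Sigma.$$

By $\mathcal O$-invariance, $N$ can be represented as $\Xi(\Xi^T\Xi)^{-1/2}(N^TN)^{1/2}$. Here $\Xi$ is an independent $n\times k$ standard Gaussian matrix, projected off the columns of $(U,H)$. That projection changes the matrix by $O_p(1)$ in Frobenius norm. Hence the empirical law of $(\hat w_i,\mathbf u_i,\mathbf f_i,\mathbf h_i-\mathbf f_i)$ converges, as Lemma 2 requires, to the law of $(w,\mathbf u,\mathbf f,\zeta)$ in (2.8).

We next find the law of $\mathcal X$ given $\hat H$. Represent $\mathcal X$ as $O\mathcal X'$, where $\mathcal X'$ is a copy of $\mathcal X$ with fitted matrix $\hat H'$, and $O$ is independent and uniform on $\mathcal O$. Then $\hat H=O\hat H'$. Given $\mathcal X'$ and $\hat H$, the matrix $O$ is uniform on a coset of the subgroup fixing $\hat H$. The conditional law of $\mathcal X$ is therefore invariant under that subgroup.

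Write $\mathcal X=\operatorname{col}(U,\hat H)\oplus\mathcal W$ as an orthogonal sum. Since $H-\hat H$ is orthogonal to $\mathcal X$, the space $\mathcal W$ lies in $\operatorname{col}(U,\hat H,H)^\perp$. By the invariance just shown, it is uniformly distributed there. Its dimension is $p-d-k$ w.p.a.1.

We may thus generate $\mathcal W$ by projecting a fresh $n\times(p-d-k)$ Gaussian matrix $G$ on that complement. The weights are fixed under this conditioning. Use the notation of Lemma 2 with $V=(U,\hat H)$ and $\zeta_i=\mathbf h_i-\mathbf f_i$. For $a\in\mathcal K_n$, the projection of $a$ on the complement is $Qa$. By Proposition 1, the problem is stable exactly when

$$0\in G^TQ\mathcal K_n.$$

If $D>0$, Lemmas 1(i) and 2(ii) show that this compact convex set has a positive support function w.p.a.1, so it contains zero. If $D<0$, Lemmas 1(ii) and 2(ii) show that it excludes zero w.p.a.1. ∎
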